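\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[round]{natbib}

\def\mkloop#1{\ifx\mkloop#1\else\mk{#1}\expandafter\mkloop\fi}
\def\mk#1{\expandafter\def\csname v#1\endcsname{\boldsymbol{#1}}}
\mkloop ABEFGIKLMQRSUVWXYZabefuvxy\mkloop
\newcommand\vxi{\boldsymbol{\xi}}
\newcommand\veps{\varepsilon}
\newcommand\T{{\scriptscriptstyle\top}}
\newcommand\bbE{\mathbb{E}}
\newcommand\bbR{\mathbb{R}}
\newcommand\bbC{\mathbb{C}}
\newcommand\cP{\mathcal{P}}
\newcommand\Mh{\widehat{\vM}}
\newcommand\norm[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Eigenvalues of sampled outer products}
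\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Suppose a square product $\vA\vB^\T$ is estimated by sampling outer
  products, and its factors have stable ranks $r \geq s$.
  Accuracy in spectral norm takes at least about $r$ samples in the
  worst case.
  We show that the eigenvalues of the same estimator are accurate much
  sooner, after about $\sqrt{rs}$ samples.
  With the distribution of \citet{Hsu14}, on the order of
  $\sqrt{rs}\,\veps^{-2}\log(er/\veps)/\log(er/s)$ samples place all
  eigenvalues in the $\veps\norm{\vA}\norm{\vB}$-pseudospectrum of the
  product, with the right number in each component.
  When $\veps$ is a small constant, or $r/s$ is at least a fixed power
  of $s/\veps$, this is optimal in mean square among all sampling
  distributions, up to a constant factor.
  The proof rests on a Bernstein inequality for non-Hermitian
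  eigenvalues, in which the geometric mean of the two matrix variances
  replaces their maximum.
\end{abstract}

\section{Introduction}

Fix non-zero matrices $\vA = [\va_1|\dotsb|\va_n]$ and $\vB =
[\vb_1|\dotsb|\vb_n]$ in $\bbR^{d\times n}$, and let $\vM :=
\vA\vB^\T$.
The estimator of \citet{DKM06} replaces $\vM$ by a weighted sum $\Mh$
of $m$ outer products $\va_i\vb_i^\T$ drawn at random.
The non-zero eigenvalues of $\Mh$ can be read off an $m\times m$ matrix
of weighted inner products between the sampled columns.
We ask how large $m$ must be for the eigenvalues of $\Mh$ to be
approximate eigenvalues of $\vM$.

Write $\sr(\vA) := \norm{\vA}_F^2/\norm{\vA}^2$ for the stable rank,
and set\footnote{Here $\vee$ is maximum, $\wedge$ is minimum, and
$\gtrsim$ and $\asymp$ hide constant factors.}
\[
  r := \sr(\vA)\vee\sr(\vB) , \qquad s := \sr(\vA)\wedge\sr(\vB) .
\]
The standard route is to ensure $\norm{\Mh-\vM} \leq
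\veps\norm{\vA}\norm{\vB}$ and then use perturbation theory.
\citet{Hsu14} obtains this norm bound from
\[
  m \gtrsim \frac{r\log(es)}{\veps^2}
\]
samples; see \citet{MZ11} and \citet{MI11} for earlier bounds.
\citet{CNW16} reach $m \asymp r/\veps^2$ with other kinds of sketches.
For sampling, this route cannot go below $r/\veps^2$
(Remark~\ref{rem:norm}).

Direct analyses of sampled eigenvalues are available for a single
symmetric matrix.
There one samples a principal submatrix by squared row norms and sets
certain entries to zero \citep{BDDMR21,SW24,MWW26}.
For non-symmetric noise with independent entries, eigenvalues are known
to be more stable than singular values \citep{CCF21,BCN23}, and
\citet{Han25} bounds the spectral radius using only one of the row and
column variances.
The entries of $\Mh$ are dependent, and our lower bound shows that the
smaller variance alone does not suffice here.
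\citet{Wormell26} studies eigenvalues of general empirical averages
through an instance-specific ``sampling pseudospectrum''.
We know of no earlier bound for the eigenvalues of $\Mh$, in terms of
stable ranks, that is sublinear in $r$.

We prove that Hsu's estimator, with no modification, has accurate
eigenvalues as soon as
\[
  m \gtrsim \frac{\sqrt{rs}}{\veps^2} \cdot
  \frac{\log(er/\veps)}{\log(er/s)} .
\]
For instance, if $s$ and $\veps$ are constants, then $m \asymp \sqrt r$
is enough.
At that sample size the error in spectral norm can still be of order
$r^{1/4}\norm{\vA}\norm{\vB}$.
We also show that each feature of the bound is needed: the factor
$\sqrt{rs}/\veps^2$, the ratio of logarithms, and some further
dependence on $\veps$.

\section{The estimator and its eigenvalue error}

Given a distribution $(q_1,\dotsc,q_n)$ with positive entries, let
$\vX_1,\dotsc,\vX_m$ be independent, each equal to $\va_i\vb_i^\T/q_i$
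with probability $q_i$, and put
\[
  \Mh := \frac1m\sum_{l=1}^m \vX_l .
\]
The distribution of \citet{Hsu14} is $q_i = p_i$, where
\begin{equation}
  \label{eq:p}
  p_i := \frac{\norm{\va_i}^2}{2\norm{\vA}_F^2} +
  \frac{\norm{\vb_i}^2}{2\norm{\vB}_F^2} .
\end{equation}
(Indices with $\va_i$ and $\vb_i$ both zero are discarded.)

Since $\vM$ need not be normal, we measure backward error.
Let $\phi(z)$ be the smallest singular value of $z\vI-\vM$.
The \emph{pseudospectrum}
\[
  \Lambda_\delta(\vM) := \{ z\in\bbC : \phi(z)\leq\delta \}
\]
consists of the eigenvalues of all complex matrices $\vM+\vE$ with
$\norm{\vE}\leq\delta$ \citep{TE05}.
For normal $\vM$, it is the union of the closed discs of radius
$\delta$ around the eigenvalues.
Define
\[
  \err := \frac{\max\{ \phi(\lambda) : \lambda \text{ is an eigenvalue
  of } \Mh \}}{\norm{\vA}\norm{\vB}} .
\]
We call the spectrum of $\Mh$ \emph{$\veps$-accurate} if
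$\err\leq\veps$ and each connected component of
$\Lambda_{\veps\norm{\vA}\norm{\vB}}(\vM)$ contains equally many
eigenvalues of $\Mh$ and of $\vM$, counted with multiplicity.
These are the usual Bauer--Fike conclusions drawn from
$\norm{\Mh-\vM}\leq\veps\norm{\vA}\norm{\vB}$.

\section{The result}

\begin{theorem}
  \label{thm:main}
  Sample from the distribution~\eqref{eq:p}.
  Let $\veps\in(0,1]$ and $\gamma\in(0,1]$, and suppose that
  \[
    m \geq \frac{2500\sqrt{rs}}{\veps^2} \cdot
    \frac{\log\bigl(8r/(\veps^2\gamma)\bigr)}
    {\log\bigl(e\sqrt{r/s}\bigr)} .
  \]
  Then the spectrum of $\Mh$ is $\veps$-accurate with probability at
  least $1-\gamma$, and $\bbE\err^2 \leq 2\veps^2$.
\end{theorem}

\begin{remark}
  \label{rem:sharp}
  Let $m_\star$ be the least sample size at which every pair
  $(\vA,\vB)$ with stable ranks $r\geq s\geq2$ ($r$ an integer) has a
  sampling distribution with $\bbE\err^2\leq\veps^2$.
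  For $\veps$ below a universal constant, Theorems~\ref{thm:main}
  and~\ref{thm:lower} give
  \begin{align*}
    m_\star & \asymp \sqrt{rs}\,\frac{\log(er)}{\log(er/s)}
    && \text{for fixed $\veps$ and all $r,s$,} \\
    m_\star & \asymp \frac{\sqrt{rs}}{\veps^2}
    && \text{for $r/s\geq(s/\veps)^\alpha$, with $\alpha>0$ fixed.}
  \end{align*}
  Outside these two regimes our bounds can differ by a factor of order
  $1+\log(s/\veps)/\log(er/s)$, and we do not close that gap.
\end{remark}

\begin{remark}
  The lower bounds concern the estimator $\Mh$, and preprocessing the
  factors can evade them.
  Suppose $\sr(\vB)=s$ and $\veps<1$, and let the columns of $\vQ$ be
  the left singular vectors of $\vB$ with singular values above
  $\veps\norm{\vB}$.
  There are at most $s/\veps^2$ of them.
  The matrix $\vM\vQ\vQ^\T$ is within $\delta :=
  \veps\norm{\vA}\norm{\vB}$ of $\vM$, and is block triangular in an
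  orthonormal basis extending $\vQ$.
  Hence $\Lambda_\delta(\vQ^\T\vM\vQ)\subseteq\Lambda_{2\delta}(\vM)$.
  For the pair $(\vQ^\T\vA,\vQ^\T\vB)$, Theorem~\ref{thm:main} needs
  $s/\veps^3$ samples up to a logarithm, where the norm bound needs
  $s/\veps^4$.
\end{remark}

Theorem~\ref{thm:main} is a case of the following inequality, which
makes no assumption on rank.

\begin{theorem}
  \label{thm:bernstein}
  Let $\vZ := \vW_1+\dotsb+\vW_m$, where the $\vW_l$ are
  i.i.d.~centered random matrices in $\bbC^{d\times d}$ with
  $\norm{\vW_l}\leq\beta$ almost surely.
  Let $0<\sigma\leq\tau$ and $D$ satisfy
  \[
    \norm{\bbE\vZ^*\vZ}\wedge\norm{\bbE\vZ\vZ^*} \leq \sigma^2 , \qquad
    \norm{\bbE\vZ^*\vZ}\vee\norm{\bbE\vZ\vZ^*} \leq \tau^2 , \qquad
    \bbE\norm{\vZ}_F^2 \leq D\sigma^2 .
  \]
  Put $h(t) := 2\sqrt{\sigma\tau t}+\beta t$.
  For any fixed $\vM\in\bbC^{d\times d}$, $t\geq1$ and $\delta\geq
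  17h(t)$, the probability that some matrix $\vM+\theta\vZ$ with
  $\theta\in[0,1]$ has an eigenvalue outside $\Lambda_\delta(\vM)$ is
  at most
  \[
    4D\left(1+\frac{\norm{\vM}}{\delta}\right)^2
    \left(\frac{17h(t)}{\delta}\right)^4
    \left(\frac{\sigma}{e\tau}\right)^t .
  \]
\end{theorem}

\begin{remark}
  The matrix Bernstein inequality for $\norm{\vZ}$ \citep{Tropp15} has
  $\tau^2$ in place of $\sigma\tau$, and $e^{-t}$ in place of
  $(\sigma/(e\tau))^t$.
  So an imbalance between the variances improves both the scale and the
  tail.
\end{remark}

A Hermitian dilation would only see singular values, so we bound
$\bbE\norm{\vZ^k}_F^2$ for a suitable power $k$.
Powers are the classical way to control a spectral radius
\citep{Geman86,Han25}.
Bounding each term of a trace moment by row and column variances goes
back to \citet{HT99} and \citet{Buchholz01}.
Claim~\ref{claim:word} is a version of that idea, close to the creation
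and annihilation bounds of \citet{BKNPW26}.
The new step is Claim~\ref{claim:partition}: no summand ever costs
$\tau^2$, and the terms in which many summands overlap are
exponentially smaller still.

Since $\norm{\vZ^k}_F = \norm{(\vZ^*)^k}_F$, in proving
Claim~\ref{claim:moment} we may replace $\vZ$ by $\vZ^*$ if necessary,
and assume $\norm{\bbE\vZ^*\vZ}\leq\sigma^2$.
Let $\mu$ be $m$ times the law of $\vW_1$.
Then
\begin{equation}
  \label{eq:mu}
  \int\vV^*\vV\,d\mu(\vV) \preceq \sigma^2\vI , \qquad
  \int\vV\vV^*\,d\mu(\vV) \preceq \tau^2\vI , \qquad
  \int\norm{\vV}_F^2\,d\mu(\vV) \leq D\sigma^2 .
\end{equation}
Matrix variables below are always integrated against $\mu$.

A \emph{word} is a product $\vU=\vL_j\dotsm\vL_1$, $j\geq1$, in which
each letter $\vL_i$ is a matrix variable (a \emph{plain} letter) or the
adjoint of one (a \emph{starred} letter).
We read it from $\vL_1$ to $\vL_j$.
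Each variable in the word is declared \emph{free} or \emph{bound}, and
a bound variable must occur at least twice.
Let $\bar\vU$ be the integral of $\vU$ over the bound variables, and
let $N(\vU)^2$ be the integral of $\norm{\bar\vU}_F^2$ over the free
ones.
Give each letter a cost as follows.
\begin{center}
  \begin{tabular}{l|cc}
    & plain & starred \\ \hline
    first occurrence of any variable & $\sigma$ & $\tau$ \\
    last occurrence of a bound variable & $\tau$ & $\sigma$ \\
    any other letter & $\beta$ & $\beta$
  \end{tabular}
\end{center}

\begin{claim}
  \label{claim:word}
  $N(\vU)$ is at most $\sqrt D$ times the product of the costs of the
  letters of $\vU$.
\end{claim}
\begin{proof}
  Let $\vF_i$ be $\vL_i\dotsm\vL_1$, integrated over the bound
  variables whose last occurrence is at a position $\leq i$.
  It is a function of the other variables seen so far.
  Let $N_i^2$ be the integral of $\norm{\vF_i}_F^2$ over those, so that
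  $N_j=N(\vU)$.
  By~\eqref{eq:mu} we have $N_1\leq\sqrt D\,\sigma$, and the first
  letter costs at least $\sigma$.
  It remains to show that $N_i$ is at most $N_{i-1}$ times the cost of
  $\vL_i$.
  Let $\vV$ be the variable in $\vL_i$, and hold the others fixed.

  At a first occurrence, $\vF := \vF_{i-1}$ does not depend on $\vV$,
  and~\eqref{eq:mu} gives
  \begin{equation}
    \label{eq:create}
    \int\norm{\vV\vF}_F^2\,d\mu(\vV) \leq \sigma^2\norm{\vF}_F^2 ,
    \qquad
    \int\norm{\vV^*\vF}_F^2\,d\mu(\vV) \leq \tau^2\norm{\vF}_F^2 .
  \end{equation}
  At a plain last occurrence of a bound variable, Cauchy--Schwarz
  and~\eqref{eq:create} give
  \begin{align*}
    \left\|\int\vV\vF_{i-1}(\vV)\,d\mu(\vV)\right\|_F
    & = \sup_{\norm{\vG}_F=1}
    \left|\int\langle\vV^*\vG,\vF_{i-1}(\vV)\rangle\,d\mu(\vV)\right| \\
    & \leq \tau\left(\int\norm{\vF_{i-1}(\vV)}_F^2\,d\mu(\vV)\right)^{1/2} .
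  \end{align*}
  For a starred one, the same argument gives $\sigma$.
  At any other letter, $\norm{\vF_i}_F\leq\beta\norm{\vF_{i-1}}_F$
  almost everywhere.
  In each case, integrate the squared bound over the remaining
  variables.
\end{proof}

Let $\cP$ be a partition of $[2k]$ with no singleton blocks.
Attach one variable to each block.
Let $\vL_i$ be the variable of the block containing $i$, plain if
$i\leq k$ and starred if $i>k$, and define
\[
  \val(\cP) := \int\tr(\vL_{2k}\dotsm\vL_1)\,d\mu^{\otimes|\cP|} .
\]
A block \emph{crosses} $u$ if it meets both $[1,u]$ and $(u,2k]$.
The \emph{width} $w(\cP)\in[k]$ is the largest number of blocks that
cross a single $u$.

\begin{claim}
  \label{claim:partition}
  $|\val(\cP)| \leq D\,(\sigma\tau)^{|\cP|}\,\beta^{2k-2|\cP|}\,
  (\sigma/\tau)^{w(\cP)/2}$.
\end{claim}
\begin{proof}
  Let $u$ be crossed by $w(\cP)$ blocks.
  Reflecting the partition by $i\mapsto 2k+1-i$ conjugates its value,
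  so we may assume $u\leq k$.
  Let $c_1$ be the number of blocks that meet both $[1,u]$ and $(u,k]$,
  and let $c_2$ be the number that cross $k$.
  Every block crossing $u$ is of one of these two kinds, so $c_1\vee
  c_2\geq w(\cP)/2$.
  It suffices to prove the bound with each of $c_1$ and $c_2$ in place
  of $w(\cP)/2$.

  Cut the word into $\vU := \vL_u\dotsm\vL_1$ and $\vU' :=
  \vL_{2k}\dotsm\vL_{u+1}$.
  In both pieces, declare the variables of blocks crossing $u$ to be
  free and the rest to be bound.
  By Cauchy--Schwarz, $|\val(\cP)|\leq N(\vU')N(\vU)$, and we apply
  Claim~\ref{claim:word} to each factor.
  In every block, exactly two letters fall under the first two rows of
  the table, and the others cost $\beta$.

  For a block that does not cross $u$, the two letters are its first
  and last.
  They are plain and plain, plain and starred, or starred and starred,
  because no starred letter precedes a plain one.
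  Their joint cost is $\sigma\tau$, $\sigma^2$ or $\tau\sigma$,
  respectively.
  For a block that crosses $u$, they are its first letters in $\vU$ and
  in $\vU'$.
  The former costs $\sigma$.
  The latter costs $\sigma$ if the block meets $(u,k]$, and $\tau$
  otherwise.
  So every pair costs at most $\sigma\tau$, and at least $c_1$ pairs
  cost $\sigma^2$.
  This proves the bound with $c_1$.

  For $c_2$, cut at $k$ instead, and use $N(\vU')=N((\vU')^*)$.
  Both $\vU$ and $(\vU')^*$ now consist of plain letters.
  The pair of a block that crosses $k$ therefore costs $\sigma^2$, and
  the pair of any other block costs $\sigma\tau$.
\end{proof}

\begin{claim}
  \label{claim:moment}
  Let $t\geq1$, $\ell := \log(e\tau/\sigma)$ and $k := \lfloor
  t\ell\rfloor+1$.
  Then $\bbE\norm{\vZ^k}_F^2\leq D\,(5h(t))^{2k}$.
\end{claim}
\begin{proof}
  Expand $\bbE\tr((\vZ^*)^k\vZ^k)$, and group the terms according to
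  which positions hold the same summand.
  Partitions with a singleton contribute zero, because the summands are
  independent and centered.
  Thus
  \[
    \bbE\norm{\vZ^k}_F^2
    = \sum_{\cP}\frac{m(m-1)\dotsm(m-|\cP|+1)}{m^{|\cP|}}\val(\cP)
    \leq \sum_{\cP}|\val(\cP)| .
  \]
  Label each position as first, last or interior in its block.
  A partition is determined by these labels together with the choice,
  at each position $i$ that is not first, of one of the blocks crossing
  $i-1$.
  So a labeling with $j$ first and $j$ last positions comes from at
  most $w^{2k-j}$ partitions of width $w$.
  Now
  \[
    w^{2k-j}(\sigma\tau)^j\beta^{2k-2j}
    = (\sqrt{\sigma\tau w})^{j}\,(\sqrt{\sigma\tau w})^{j}\,
    (\beta w)^{2k-2j} ,
  \]
  and by the multinomial theorem these products sum over labelings to
  at most $h(w)^{2k}$.
  Claim~\ref{claim:partition} gives
  \[
    \bbE\norm{\vZ^k}_F^2 \leq D\sum_{w=1}^k(\sigma/\tau)^{w/2}h(w)^{2k} .
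  \]
  We have $h(w)\leq(1\vee(w/t))\,h(t)\leq3e^{w/(8t)}h(t)$ and
  $k\leq2t\ell$, so $h(w)^{2k}\leq(3h(t))^{2k}e^{\ell w/2}$.
  Also $(\sigma/\tau)^{w/2}=e^{(1-\ell)w/2}$.
  The sum is therefore at most
  \[
    (3h(t))^{2k}\sum_{w=1}^ke^{w/2}
    \leq (3h(t))^{2k}\,ke^{k/2}
    \leq (3h(t))^{2k}e^k
    \leq (5h(t))^{2k} .
    \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bernstein}]
  Take $k$ from Claim~\ref{claim:moment}, so that $k\geq2$ and
  $e^{-k}\leq(\sigma/(e\tau))^t$.
  Write $h := h(t)$ and $a := \delta/2$.
  On the open set $\Omega := \{z:\phi(z)>a\}$, define
  \[
    \vR(z) := (z\vI-\vM)^{-1} , \qquad
    f(z) := \norm{(\vR(z)\vZ)^k}_F^2 .
  \]
  For fixed $z$, the matrix $\phi(z)\vR(z)$ has norm one.
  Multiplying all summands by it on the left preserves the hypotheses
  on $\beta,\sigma,\tau,D$.
  Hence $\bbE f(z)\leq D\,(5h/\phi(z))^{2k}$ by
  Claim~\ref{claim:moment}.

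  Suppose $z_0\notin\Lambda_\delta(\vM)$ is an eigenvalue of
  $\vM+\theta\vZ$ for some $\theta\in[0,1]$.
  Then $\vI-\theta\vR(z_0)\vZ$ is singular, so $\vR(z_0)\vZ$ has an
  eigenvalue of modulus at least one, and $f(z_0)\geq1$.
  As $\phi$ is $1$-Lipschitz, the closed disc of radius $a$ around
  $z_0$ lies in $\Omega$.
  The function $f$ is a sum of squared moduli of holomorphic functions,
  so it is subharmonic, and $\int_\Omega f\geq\pi a^2$ (with respect to
  area).
  By Markov's inequality, this has probability at most
  \[
    \frac{D}{\pi a^2}\left(\frac{5h}{a}\right)^{2k}
    \int_\Omega\left(\frac{a}{\phi}\right)^{2k} .
  \]
  Since $k\geq2$ and $\phi(z)\geq a\vee(|z|-\norm{\vM})$ on $\Omega$,
  the integral is at most
  \[
    \pi(\norm{\vM}+a)^2
    + 2\pi\int_a^\infty\frac{a^4}{x^4}\,(x+\norm{\vM})\,dx
    \leq \pi(\norm{\vM}+2a)^2 .
  \]
  The probability is thus at most
  $4D(1+\norm{\vM}/\delta)^2(10h/\delta)^{2k}$.
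  Finally, $(10/17)^2\leq1/e$ and $17h\leq\delta$ imply
  $(10h/\delta)^{2k}\leq(17h/\delta)^4e^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Rescale so that $\norm{\vA}=\norm{\vB}=1$, and let $g := \sqrt{rs}$.
  Take $\vW_l := (\vX_l-\vM)/m$, so that $\Mh=\vM+\vZ$.
  The parameters are estimated as in \citet{Hsu14}.
  The AM--GM inequality gives $p_i\geq\norm{\va_i}\norm{\vb_i}/g$, so
  $\norm{\vX_1}_F\leq g$.
  Therefore $\norm{\vW_1}\leq2g/m$ and $\bbE\norm{\vZ}_F^2\leq rs/m$.
  From $p_i\geq\norm{\vb_i}^2/(2\sr(\vB))$ we get
  \[
    \bbE\vZ\vZ^\T
    \preceq \frac1m\sum_{i=1}^n\frac{\norm{\vb_i}^2}{p_i}\va_i\va_i^\T
    \preceq \frac{2\sr(\vB)}{m}\vI ,
  \]
  and in the same way $\bbE\vZ^\T\vZ\preceq(2\sr(\vA)/m)\vI$.
  So Theorem~\ref{thm:bernstein} applies with
  \[
    \beta=\frac{2g}{m} , \quad
    \sigma^2=\frac{2s}{m} , \quad
    \tau^2=\frac{2r}{m} , \quad
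    D=\frac r2 , \quad
    t=\frac{\log(8r/(\veps^2\gamma))}{\log(e\sqrt{r/s})}\geq1 .
  \]
  By assumption $gt/m\leq\veps^2/2500$, so
  $h(t)\leq(2\sqrt2/50+2/2500)\veps\leq\veps/17$.
  For each $\delta\geq\veps$, the probability in
  Theorem~\ref{thm:bernstein} is then at most
  \[
    \frac{8r}{\veps^2}\left(\frac\veps\delta\right)^4
    \bigl(e\sqrt{r/s}\bigr)^{-t}
    = \gamma\left(\frac\veps\delta\right)^4 .
  \]

  Take $\delta=\veps$.
  With probability at least $1-\gamma$, the eigenvalues of
  $\vM+\theta\vZ$ lie in $\Lambda_\veps(\vM)$ for all $\theta\in[0,1]$.
  They move continuously with $\theta$, so none changes component, and
  the spectrum of $\Mh$ is $\veps$-accurate.
  Using all $\delta\geq\veps$ gives
  \[
    \bbE\err^2 \leq
    \veps^2+\int_\veps^\infty2\delta\,(\veps/\delta)^4\,d\delta
    = 2\veps^2 .
    \qedhere
  \]
\end{proof}

\section{The lower bounds}

The sampling distributions in this section may depend on $\vA$ and
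$\vB$ in any way.

\begin{theorem}
  \label{thm:lower}
  There is a universal constant $c>0$ with the following property.
  For every integer $r\geq2$ and every $s\in[2,r]$, there are $\vA,\vB$
  with $\sr(\vA)=r$ and $\sr(\vB)=s$ such that, for every $m\geq1$ and
  every sampling distribution,
  \[
    (\bbE\err^2)^{1/2} \geq c\,\veps_m , \qquad
    \veps_m := 1\wedge\left(
      \frac{(rs)^{1/4}}{\sqrt m} \vee
      \frac{\sqrt{rs}}{m}\cdot\frac{\log(er)}{\log(er/s)}
    \right) .
  \]
  For the distribution~\eqref{eq:p}, moreover, $\Pr\{\err\geq
  c\,\veps_m\}\geq1/12$.
\end{theorem}

\begin{theorem}
  \label{thm:tiny}
  For every integer $r\geq2$ there are $\vA,\vB$ with $\sr(\vA)\leq
  r+1$ and $\sr(\vB)\leq2$ such that every fixed sampling distribution
  satisfies
  \[
    \liminf_{m\to\infty}\,
    \Pr\left\{\err\geq\frac1{11}\sqrt{\frac rm}\right\}
    \geq \frac1{13} .
  \]
\end{theorem}

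\begin{remark}
  Theorem~\ref{thm:tiny} shows that $\veps$ cannot simply be deleted
  from the logarithm in Theorem~\ref{thm:main}.
  If the matrices are fixed and $\veps\to0$, the larger stable rank can
  take over again.
\end{remark}

The ratio of logarithms in Theorem~\ref{thm:lower} comes from columns
that are drawn several times.
For an integer $\nu\geq2$, let
\[
  \vS_\nu := \sum_{l=1}^m\omega_l\ve_{I_l} \in \bbR^\nu ,
\]
where the $I_l$ are uniform on $[\nu]$, the $\omega_l$ are uniform
signs, and all are independent.

\begin{claim}
  \label{claim:bins}
  Let $j\in[m]$ and $\theta := 1\wedge(m/(j\nu))$.
  If $\nu(\theta/8)^j\geq16$, then $\Pr\{\norm{\vS_\nu}_\infty\geq
  j\}\geq1/2$.
\end{claim}
\begin{proof}
  Call a coordinate heavy if it is drawn at least $j$ times.
  Looking only at the first $m' := m\wedge(j\nu)$ draws, we see that a
  given coordinate is heavy with probability at least
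  \[
    \binom{m'}{j}\nu^{-j}(1-1/\nu)^{m'} \geq (\theta/4)^j .
  \]
  These events are pairwise negatively correlated, since conditioning
  on a larger count for one coordinate leaves fewer draws for another.
  So the number of heavy coordinates has mean at least
  $16\cdot2^j\geq32$, and variance at most its mean.
  By Chebyshev's inequality, it is at least $8\cdot2^j$ with
  probability at least $7/8$.

  Given the $I_l$, the coordinates of $\vS_\nu$ are independent.
  A heavy one has modulus at least $j$ if its first $j$ signs agree and
  the sum of its other signs does not oppose them.
  This has probability at least $2^{-j}$.
  The total failure probability is at most $1/8+e^{-8}<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Let $g := \sqrt{rs}$, $t_0 := \log(er)/\log(er/s)$ and $\eta :=
  \sqrt{(s-1)/(r-1)}$.
  Then $\eta\leq1$ and $\eta r\geq g/2$.
  With $\vu := (1,\dotsc,1)^\T/\sqrt r\in\bbR^r$, take
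  \[
    \vK := \eta\vI+(1-\eta)\vu\vu^\T , \qquad
    \vA := \frac1{\sqrt2}[\,\vI\,|\,\vI\,] , \qquad
    \vB := \frac1{\sqrt2}[\,\vK\,|\,{-\vK}\,] .
  \]
  Both factors have norm one, their stable ranks are $r$ and $s$, and
  $\vM$ is zero.
  The distribution~\eqref{eq:p} is uniform.

  Index the columns by $(i,\pm)$.
  For any distribution $q$ we have $\Mh=\diag(\vxi)\vK$, where $\vxi$
  is the average of $m$ independent centered vectors $\vY_l$, each
  equal to $\pm\ve_i/(2q_{i,\pm})$ with probability $q_{i,\pm}$.
  Here $\err$ is the spectral radius of $\Mh$, and $\Mh$ is similar to
  the symmetric matrix $\vK^{1/2}\diag(\vxi)\vK^{1/2}$.
  Using $\vK\vu=\vu$ and $\vK\succeq\eta\vI$, we obtain
  \begin{equation}
    \label{eq:two}
    \err = \norm{\vK^{1/2}\diag(\vxi)\vK^{1/2}}
    \geq \left(\sqrt{\eta/r}\,\norm{\vxi}\right) \vee
    \bigl(\eta\norm{\vxi}_\infty\bigr) .
  \end{equation}

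  \emph{The first term.}
  By Cauchy--Schwarz,
  \begin{equation}
    \label{eq:xi}
    \bbE\norm{\vxi}^2 = \frac1{4m}\sum_{i,\pm}\frac1{q_{i,\pm}}
    \geq \frac{r^2}{m} ,
  \end{equation}
  so $\bbE\err^2\geq g/(2m)$.
  For uniform $q$, the vector $\vxi$ is distributed as $(r/m)\vS_r$.
  The variable $\norm{\vS_r}^2$ has mean $m$ and second moment at most
  $3m^2$.
  By the Paley--Zygmund inequality, it is at least $m/2$ with
  probability at least $1/12$, and then $\err^2\geq g/(4m)$.

  \emph{The second term.}
  It remains to obtain lower bounds of order $1\wedge(gt_0/m)=gy/m$,
  where $y := t_0\wedge(m/g)$.
  If $y<12$, this quantity is at most
  $1\wedge(12g/m)\leq\sqrt{12g/m}$, and the first term covers it.
  Otherwise put $j := \lfloor y/12\rfloor\geq y/24$.
  We check that Claim~\ref{claim:bins} applies for every integer
  $\nu\in[r/3,r]$.
  Since $m\geq jg$, we have $j\leq m$ and $\theta\geq\sqrt{s/r}$, so
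  \[
    (8/\theta)^j \leq (er/s)^{3j} \leq (er)^{1/4} .
  \]
  Since $t_0\geq12$, we have $er\geq e^{12}$, and so
  $\nu(\theta/8)^j\geq(er)^{3/4}/(3e)\geq16$.
  For uniform $q$, take $\nu=r$.
  Then~\eqref{eq:two} gives $\err\geq\eta rj/m\geq gy/(48m)$ with
  probability at least $1/2$.

  For general $q$, take $\nu=\lfloor r/2\rfloor$.
  Let $J$ consist of the $\nu$ indices $i$ with the smallest values of
  $q_{i,+}+q_{i,-}$; each of these values is at most $1/\nu$.
  Symmetrization with independent signs $\omega'_l$ gives
  \[
    \bbE\norm{\vxi}_\infty \geq
    \frac1{2m}\,\bbE\Bigl\|\sum_{l=1}^m\omega'_l\vY_l\Bigr\|_\infty .
  \]
  The restriction of $\omega'_l\vY_l$ to the coordinates in $J$ can be
  generated in two stages.
  First draw a uniform $I\in J$ and a uniform sign $\omega$.
  Then output $\omega\ve_I/(2q_{I,+})$ with probability $\nu q_{I,+}$,
  output $\omega\ve_I/(2q_{I,-})$ with probability $\nu q_{I,-}$, and
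  otherwise output zero.
  The conditional mean given the first stage is $\nu\omega\ve_I$.
  By Jensen's inequality and Claim~\ref{claim:bins},
  \[
    \bbE\norm{\vxi}_\infty \geq
    \frac{\nu}{2m}\,\bbE\norm{\vS_\nu}_\infty \geq \frac{rj}{12m} .
  \]
  Now~\eqref{eq:two} gives $\bbE\err\geq gy/(576m)$.
\end{proof}

\begin{remark}
  \label{rem:norm}
  In this example,
  $\norm{\Mh-\vM}\geq\norm{\Mh\vu}=\norm{\vxi}/\sqrt r$.
  So~\eqref{eq:xi} gives $\bbE\norm{\Mh-\vM}^2\geq r/m$ for every
  distribution.
  Under~\eqref{eq:p}, we also get $\norm{\Mh-\vM}^2\geq r/(2m)$ with
  probability at least $1/12$.
  No bound on $\norm{\Mh-\vM}$ can therefore imply
  Theorem~\ref{thm:main}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:tiny}]
  We give $\vM$ so many eigenvalues that one of them is sensitive to
  the noise, whichever way the noise points.
  Take an orthonormal basis
  $\ve_0,\ve_1,\dotsc,\ve_r,\vf_1,\dotsc,\vf_{2^r}$.
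  Let $\vy_1,\dotsc,\vy_{2^r}$ list the vectors
  $(\pm\ve_1\pm\dotsb\pm\ve_r)/\sqrt r$, and set $\vx_j := \ve_0+\vf_j$
  and $\vv_j := \vy_j+\vf_j$.
  Then $\vv_j^\T\vx_{j'}$ is one if $j=j'$ and zero otherwise.
  Let the pairs of corresponding columns of $\vA$ and $\vB$ be
  \[
    \left(\frac{\ve_i}{\sqrt2},\ \pm\frac{\ve_0}{\sqrt{2r}}\right)
    \quad (i\in[r], \text{ both signs}) , \qquad
    (\alpha\vx_j,\ \alpha j\vv_j) \quad (j\in[2^r]) .
  \]
  For small enough $\alpha>0$ we have $\sr(\vA)\leq r+1$,
  $\sr(\vB)\leq2$ and $\norm{\vA}\norm{\vB}\leq2$.
  The product is $\vM=\sum_j\lambda_j\vx_j\vv_j^\T$ with $\lambda_j :=
  \alpha^2j$.
  Each $\lambda_j$ is a simple eigenvalue, and its spectral projector
  $\vx_j\vv_j^\T$ has norm two.
  Hence $\phi(z)=(1/2+o(1))|z-\lambda_j|$ as $z\to\lambda_j$.

  The two kinds of columns contribute the two parts of
  \[
    \Mh-\vM = \vxi\ve_0^\T+\sum_j\zeta_j\vx_j\vv_j^\T ,
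  \]
  where $\vxi$ is a centered vector in the span of
  $\ve_1,\dotsc,\ve_r$, and the $\zeta_j$ are centered scalars.
  As $m\to\infty$, we have $\norm{\Mh-\vM}=O_P(m^{-1/2})$.
  By first-order perturbation of a simple eigenvalue, $\Mh$ has an
  eigenvalue
  \[
    \lambda_j+\vv_j^\T(\Mh-\vM)\vx_j+O_P(1/m)
    = \lambda_j+\vy_j^\T\vxi+\zeta_j+O_P(1/m)
  \]
  for each $j$.
  Consequently
  \begin{equation}
    \label{eq:first}
    \sqrt m\,\err \geq
    \frac{\sqrt m}{4}\max_j|\vy_j^\T\vxi+\zeta_j|-o_P(1) .
  \end{equation}

  By the central limit theorem, $\sqrt m\,(\vxi,(\zeta_j)_j)$ converges
  in law to a centered Gaussian vector $(\vG,(G'_j)_j)$.
  One draw selects only one column, and its contribution to each
  $\xi_i$ has mean zero.
  So $\vG$ is uncorrelated with $(G'_j)_j$, and hence independent of
  it.
  Writing $q_i := q_{i,+}+q_{i,-}$, we have
  \[
    \bbE G_i^2
    = \frac1{4r}\left(\frac1{q_{i,+}}+\frac1{q_{i,-}}\right)
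    \geq \frac1{rq_i} .
  \]
  As $\sum_{i\leq r}q_i\leq1$, convexity shows that $H :=
  \max_j\vy_j^\T\vG=\norm{\vG}_1/\sqrt r$ has mean at least
  $\sqrt{2r/\pi}$.
  Minkowski's inequality gives $\bbE H^2\leq(\pi/2)(\bbE H)^2$.
  By Paley--Zygmund, $H\geq\sqrt{r/(2\pi)}$ with probability at least
  $1/(2\pi)$.
  Given $\vG$, the variable $G'_j$ at a maximizing index is
  non-negative with probability at least $1/2$.
  Thus
  \[
    \Pr\left\{\max_j\,(\vy_j^\T\vG+G'_j)\geq\sqrt{r/(2\pi)}\right\}
    \geq \frac1{4\pi} > \frac1{13} .
  \]
  Since $4\sqrt{2\pi}<11$, the theorem follows from~\eqref{eq:first}.
\end{proof}

\end{document}
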